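# How Fast Can Compressive Phase Retrieval Be? Tight Bounds on Reading the Compression Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of recovering a $t$-sparse unit vector in $\mathbb R^n$ from noisy intensities with sensing vectors $a_i=\Psi^Tw_i$, where $\Psi\in\mathbb R^{d\times n}$ and the $w_i$ are Gaussian. The method of Zhang, You, Lin and Xu reads all $dn\gtrsim tn\log(n/t)$ entries of $\Psi$. We determine how many entries must be read when $\Psi$ is not preprocessed. For every $\Psi$ with a small enough restricted isometry constant, $O(tn)$ entries suffice for order-optimal error under bounded adversarial noise. For Gaussian $\Psi$, every decoder that amplifies the noise by at most a factor $\Lambda$ must read
$$\Omega\!\left(\frac{tn}{\log(2+\min\{\Lambda,\ d/t\})}\right)$$
entries, even with unlimited computation. We match this bound for each fixed signal when $Ct\log(en/t)\le d\le\min\{t^2,n/\log n\}$, $\Lambda\ge C$, there are at least $Cd$ measurements, and the target error is at least $e^{-\sqrt t}$.

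## Introduction

Compressive phase retrieval asks for a sparse signal $\pm x_0$ given $m$ intensities $y_i\approx(a_i^Tx_0)^2$. Zhang et al. (2017) set three goals for a decoder: *speed*, *noise tolerance* and *near-optimal sample complexity*. They take $a_i=\Psi^Tw_i$, estimate $\Psi x_0$ in dimension $d\ge Ct\log(n/t)$, and then solve a compressive sensing problem. They count $O(dn\log(1/\epsilon))$ operations for error $\epsilon$, which they summarize as $O(tn\log(1/\epsilon))$.

It is natural to ask how far this cost can be lowered. The size $dn$ of the matrix is not an obvious lower bound, because most columns play no part in the signal and might be dismissed after a brief look. We show that the correct order is $tn$. Going below it requires concessions on both of the other goals.

### Related Work

Nested sensing vectors are due to Bahmani and Romberg (2015) and Iwen, Viswanathan, and Wang (2017). Standard decoders for a given restricted isometry (Needell and Tropp 2009; Blumensath and Davies 2009) multiply by the whole matrix. Sublinear-time methods design the matrix (Gilbert et al. 2012; Li and Nakos 2020) or build a search structure for it in advance (Jain, Tewari, and Dhillon 2011). Peel et al. (2012) subsample rows and columns inside matching pursuit.

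Our algorithm borrows four ideas:

- importance sampling of inner products (Clarkson, Hazan, and Woodruff 2012);
- sequential elimination of null coordinates (Malloy and Nowak 2014);
- stagewise thresholding (Donoho et al. 2012);
- estimation of correlations from extreme samples (Hadar and Shayevitz 2019).

The closest lower bounds we know count entry queries for planted clique (Rácz and Schiffer 2020) and for minimizing the Lasso objective (Chen and de Wolf 2023), where the residual may dominate the signal. In our problem the noise may vanish, so the hidden columns are coupled by exact equations.

### Our Contributions

- We give a stable decoder that reads $O(tn)$ entries of any matrix with $\delta_{2t}\le10^{-3}$. This count has no logarithmic factor in $n$ or $1/\epsilon$.
- We prove an unconditional lower bound for all adaptive randomized decoders on Gaussian matrices. It covers exact noiseless data.
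- We match the lower bound in the range stated in the abstract. There, saving a large factor $L$ over $tn$ requires both $d/t$ and the noise amplification to be $e^{\Omega(L)}$.

Table 1: Entries of $\Psi$ read, with $M=\min\{\Lambda,d/t\}$. The theorems give the parameter ranges.

| | Matrix | Entries |
|---|---|---|
| Zhang et al.; CoSaMP; hard thresholding | restricted isometry | $dn$ |
| Theorem 1 | $\delta_{2t}\le10^{-3}$ | $O(tn)$ |
| Theorem 2 | Gaussian | $O(tn/\log M)$ |
| Theorem 3 (all decoders) | Gaussian | $\Omega(tn/\log(2+M))$ |

## Preliminaries

Throughout, $c,C$ are positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean or operator norm.

**Problem Description:** The signal $x_0\in\mathbb R^n$ is a $t$-sparse unit vector, and $y_i=(a_i^Tx_0)^2+\eta_i$ for $i\le m$. Given $0<\epsilon\le1/2$, a decoder *succeeds* if $\min_\pm\|\hat x\pm x_0\|\le\epsilon$.

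**Sampling Model:** We have $a_i=\Psi^Tw_i$, with independent $w_i\sim N(0,I_d)$. The columns of $\Psi$ are $\psi_j$, and $\delta_{2t}=\max_{|I|\le2t}\|\Psi_I^T\Psi_I-\mathrm{Id}\|$. We call $\Psi$ *Gaussian* if $G=\sqrt d\,\Psi$ has independent $N(0,1)$ entries.

**Noise Model:** An adversary sees $x_0$, $\Psi$ and the $w_i$, but not the decoder's coins. It chooses any noise with
$$\|\eta\|\le\epsilon\sqrt m/\Lambda.\tag{1}$$
Thus $\Lambda\in[1,\infty]$ is the permitted *noise amplification*, and $\Lambda=\infty$ means no noise. Constant $\Lambda$ is the best possible order, since signals at distance $\epsilon$ typically have intensities at distance $O(\epsilon\sqrt m)$.

**Access Model:** The decoder receives $y$, the $w_i$ and the parameters for free, and computes with real numbers. A *probe* reads one entry of $\Psi$. Probes may be adaptive, and their number is a lower bound on the running time.

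## Main Results

### Recovery Algorithm

**Initialization Step:** We use Theorem 1.3 of Candès and Li (2014). If $m\ge Cd$, then with probability $1-O(e^{-cm})$, for all $z_0\in\mathbb R^d$ and all $\eta$, PhaseLift recovers $\pm z_0$ from the values $(w_i^Tz_0)^2+\eta_i$ with error at most $C\|\eta\|_1/(m\|z_0\|)$. Suppose that $\|\Psi x_0\|\ge1/2$. After changing the sign of $x_0$ if necessary, we obtain
$$z=\Psi x_0+e,\qquad\|e\|\le C\epsilon/\Lambda.\tag{2}$$
This step makes no probes, and its cost does not involve $n$.

**Screening Step:** Suppose that we can sample a variable with variance at most $V$. The *sequential test at threshold $\tau$* works in rounds $s=1,2,\dots$. Round $s$ averages $\lceil2^{s+9}V/\tau^2\rceil$ fresh samples, and rejects if the average has modulus below $3\tau/4$.

Given a residual $r$ and a threshold $\theta$, we use it on column $j$ in two ways.

*Correlation test.* Draw row $i$ with probability $r_i^2/\|r\|^2$ and return $\|r\|^2\Psi_{ij}/r_i$. The mean is $c_j=\psi_j^Tr$, and the variance is at most $V=2\|r\|^2$ when $\|\psi_j\|^2\le2$. Run the test at threshold $\theta$. When a round would need $d$ or more samples, compute $c_j$ exactly instead, and accept if and only if $|c_j|\ge\theta$.

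*Tail filter (Gaussian $\Psi$ only).* Put
$$u=\tfrac14\sqrt{\log M},\qquad\varphi(\xi)=\operatorname{sign}(\xi)(|\xi|-u)_+,\qquad\rho=\sqrt d\,r/\|r\|.$$
Draw $i$ with probability proportional to $|\varphi(\rho_i)|$ and return $\operatorname{sign}(\rho_i\Psi_{ij})$. Run $\lceil\log_2u^2\rceil$ rounds with $V=1$ and $\tau=\frac13\min\{1,u\theta/\|r\|\}$. Skip the filter if $\varphi(\rho)=0$.

**Algorithm 1: Recovery by sequential screening**

Compute $z$, and set $\hat x=0$ and $T=\emptyset$. For levels $\ell=0,1,\dots$, with $\theta=\theta_\ell=2^{-\ell}$:

1. Set $r=z-\Psi\hat x$. If $\|r\|\le\epsilon/2$, output $\hat x$.
2. If $\|r\|\ge\theta/2$, apply the tail filter (if used) to each $j\notin T$, and then apply the correlation test to the survivors. Store the accepted columns and add them to $T$.
3. Replace $\hat x_j$ by $\hat x_j+c_j$ for every $j\in T$.

The algorithm is cut off if it exceeds the budget in the relevant theorem.

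### Recovery Guarantee and Lower Bound

**Theorem 1.** *Let $d\le n$, $m\ge Cd$, $\Lambda\ge C$ and $\delta_{2t}\le10^{-3}$. For every signal and adversary, Algorithm 1 without the filter succeeds with probability at least $0.9$. It makes $O(tn)$ probes and, after initialization, takes $O(tn+td\log(1/\epsilon))$ time.*

**Theorem 2.** *Let $\Psi$ be Gaussian, $m\ge Cd$, $\Lambda\ge C$, $\epsilon\ge e^{-\sqrt t}$ and*
$$Ct\log(en/t)\le d\le\min\{t^2,n/\log n\}.$$
*Put $M=\min\{\Lambda,d/t\}$. For each fixed signal and every adversary, Algorithm 1 with the filter succeeds with probability at least $0.9$. It makes $O(tn/\log M)$ probes and, after initialization, takes $O(tn/\log M+td\log(1/\epsilon))$ time.*

**Theorem 3.** *Let $\Psi$ be Gaussian, $t\ge C$ and $n\ge Ct$. Let $d$, $m$, $\epsilon\le1/2$ and $\Lambda\in[1,\infty]$ be arbitrary. Suppose that a decoder makes at most $Q$ probes and, for each fixed signal and every adversary, succeeds with probability at least $1/2$. Then*
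$$Q\ge\frac{c\,tn}{\log(2+\min\{\Lambda,d/t\})}.$$

A Gaussian matrix with $d\ge Ct\log(en/t)$ has $\delta_{2t}\le10^{-3}$ with high probability. So the probe count of Theorem 1 is optimal for constant $\Lambda$, and that of Theorem 2 is optimal throughout its range.

For example, take noiseless data and $d\asymp t\log(n/t)$ within that range. The answer is then $\Theta(tn/\log\log(n/t))$, which is asymptotically less than the cost of reading $t$ rows.

Zhang et al. also list the vectors $a_i$ among their inputs. Having these products precomputed saves at most a logarithmic factor.

**Proposition 4.** *In Theorem 3, allow probes of the entries of the $a_i$ as well. If $\Lambda<\infty$ and $m\ge d\ge t\ge C\Lambda^2$, then $Q\ge c_\Lambda tn/\log(em/t)$, where $c_\Lambda>0$ depends only on $\Lambda$.*

## Proofs

### Upper Bounds

A column may be missed with constant probability at any one level, because later levels try again. This removes the union bound over columns. An amortization over levels then removes the dependence on $\epsilon$.

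**Lemma 5 (Sequential Test).** *If the mean has modulus at least $\tau$, the probability that the test ever rejects is at most $1/32$. If it has modulus at most $\tau/2$, the probability of surviving $s$ rounds is at most $64^{-s}$.*

*Proof.* By Chebyshev's inequality, the average in round $s$ deviates by $\tau/4$ or more with probability at most $2^{-s-5}$. The rounds are independent. □

Fix a set $S$ of size $t$ containing the support of $x_0$. For an integer $1\le f\le t$, assume that
$$\|\Psi_{S\cup F}^T\Psi_{S\cup F}-\mathrm{Id}\|\le\delta\ \text{ for all }|F|\le f,\qquad\|e\|\le\delta\epsilon,\qquad\delta\le10^{-3}\sqrt{f/t}.\tag{3}$$
In Theorem 1 this holds with $f=t$ and $\delta=10^{-3}$.

At the start of level $\ell$, write
$$h=x_0-\hat x,\qquad K_\ell=\|h\|^2/\theta_\ell^2,\qquad\Sigma_\ell=K_0+\dots+K_\ell.$$
Call the level *regular* if the algorithm passes its step 1 without stopping and $\Sigma_\ell\le4500t$. Call column $j$ *loud* if $|c_j|>\theta/2$. Let $F_\ell$ be the set of columns outside $S$ that were loud at some level up to $\ell$. Then $T\subseteq S\cup F_\ell$ after level $\ell$.

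**Lemma 6 (Few Loud Columns).** *Under (3), at a regular level, $|F_\ell|\le144\delta^2\Sigma_\ell<f$ and $\|h\|\ge\epsilon/3$. Moreover,*
$$\|e\|\le3\delta\|h\|,\qquad\big|\|r\|-\|h\|\big|\le4\delta\|h\|,\qquad\|(\Psi^Tr-h)_{S\cup F_\ell}\|\le6\delta\|h\|,\tag{4}$$
*and at most $5K_\ell$ columns are loud.*

*Proof.* We use induction on $\ell$, with $F_{-1}=\emptyset$. The vector $h$ is supported on $S\cup F_{\ell-1}$, and $r=\Psi h+e$ has norm above $\epsilon/2$. This gives $\|h\|\ge\epsilon/3$ and the first two bounds in (4).

For any $F\supseteq F_{\ell-1}$ with $|F|\le f$,
$$\|(\Psi^Tr-h)_{S\cup F}\|\le\delta\|h\|+\sqrt2\|e\|\le6\delta\|h\|.$$
So $F$ contains at most $144\delta^2K_\ell$ elements of $F_\ell\setminus F_{\ell-1}$. Since
$$|F_{\ell-1}|+144\delta^2K_\ell\le144\delta^2\Sigma_\ell<f,$$
no set of size $f$ lies between $F_{\ell-1}$ and $F_\ell$. We may therefore take $F=F_\ell$. Finally, $\|(\Psi^Tr)_{S\cup F_\ell}\|\le1.006\|h\|$, which bounds the number of loud columns. □

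Let $B=\operatorname{sign}(G)$. The filter samples have means $\mu=B^T\varphi(\rho)/\|\varphi(\rho)\|_1$.

**Lemma 7 (Tail Filter).** *In Theorem 2, take $f=\lceil t/\sqrt M\rceil$ and $\delta=10^{-3}M^{-1/4}$. With probability $1-O(e^{-ct})$ over $\Psi$ and the $w_i$, condition (3) holds, and at every regular level:*

*(a) the indices $j\in S$ with $|h_j|>2\theta$ and $|\mu_j|<\tau$ satisfy $\sum h_j^2\le\|h\|^2/32$;*

*(b) at most $Cn/u^2$ columns have $|\mu_j|>\tau/2$.*

*Proof.* Let $C_0$ be the constant in Theorem 2, so that $C_0\le M\le t$. Put $H=t+f\log(en/f)$. Then
$$\frac Hd\le\frac1{\sqrt M}\left(\frac1{\sqrt M}+\frac2{C_0}+\frac{2\log M}M\right).$$
The singular values of a standard Gaussian $d\times s$ matrix lie within $\sqrt s+\lambda$ of $\sqrt d$ with probability at least $1-2e^{-\lambda^2/2}$ (Vershynin 2010). A union bound over $F$ gives isometry constant $C\sqrt{H/d}$, which is at most $\delta$ for large $C_0$. Together with (2), this proves (3). Standard norm bounds for random sign matrices also give $\|B\|\le C\sqrt n$ and $\|B_S\|\le C\sqrt d$.

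For $g\sim N(0,I_n)$ and a unit vector $v$, set
$$\kappa=\mathbb E|\varphi(g^Tv)|,\qquad\bar\mu(v)=\kappa^{-1}\mathbb E[\varphi(g^Tv)\operatorname{sign}(g_S)].$$
For large $M$ we have $\kappa\ge e^{-u^2}=M^{-1/16}$. Bessel's inequality gives $\|\bar\mu(v)\|\le1/\kappa$.

Given $g^Tv=\xi$, the mean of $\operatorname{sign}(g_j)$ has the sign of $v_j\xi$ and modulus at least $\frac23\min\{1,|v_j\xi|\}$. Since $\varphi$ vanishes on $[-u,u]$,
$$|\bar\mu_j(v)|\ge\tfrac23\min\{1,u|v_j|\}.\tag{5}$$

Take a $1/M$-net of the unit sphere on each set $S\cup F$ with $|F|=f$. Together these nets have at most $\exp(CH\log M)$ points. For a unit vector $v'\in\mathbb R^S$, the variable $\varphi(g^Tv)\langle\operatorname{sign}(g_S),v'\rangle$ has bounded subexponential norm. Bernstein's inequality and a $1/2$-net for $v'$ show that every net point $v$ satisfies
$$\|d^{-1}B_S^T\varphi(Gv)-\kappa\bar\mu(v)\|\le M^{-1/5},\qquad\big|d^{-1}\|\varphi(Gv)\|_1-\kappa\big|\le M^{-1/5}.$$
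The failure probability is at most $\exp(CH\log M-cdM^{-2/5})\le e^{-t}$.

At a regular level, let $\bar h=h/\|h\|$, and choose $v$ within $1/M$ of $\bar h$ in the net of a set containing its support. By (4),
$$\|\rho-Gv\|/\sqrt d\le7\delta+2/M.$$
As $\varphi$ is 1-Lipschitz, the two estimates for $Gv$ also hold for $\rho$, with error $CM^{-1/5}$. Hence $\|\varphi(\rho)\|_1\ge\kappa d/2$ and
$$\|\mu_S-\bar\mu(v)\|\le CM^{-1/5}\kappa^{-2}\le CM^{-3/40}.$$

By (5), $|\mu_j|\ge\frac23\min\{1,u|\bar h_j|\}-\zeta_j$ on $S$, where $\|\zeta\|\le CM^{-3/40}+u/M$. An index in (a) has $|\bar h_j|\ge\theta/\|r\|$, and therefore $\zeta_j\ge|\bar h_j|/3$. This proves (a) for large $M$.

For (b), $\|\varphi(\rho)\|^2\le d$ gives $\|\mu\|^2\le Cn/(\kappa^2d)$. Also $\tau^{-2}\le C(1+K_\ell/u^2)\le Ct$. So the number of columns in (b) is at most $Cnt/(\kappa^2d)\le CnM^{-7/8}\le Cn/u^2$. □

**Proof of Theorems 1 and 2.** Condition on (3), and also on the event of Lemma 7 if the filter is used.

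*Correctness.* After a regular level, the new error equals $h_j-c_j$ on the updated set $T$ and $x_{0,j}$ elsewhere. Put
$$\beta_\ell=\theta_\ell^{-2}\sum_{j:\,|x_{0,j}|\le2\theta_\ell}x_{0,j}^2.$$
An index $j\notin T$ with $|x_{0,j}|>2\theta$ was missed for one of three reasons.

- It has $|c_j|<\theta$, as all indices do when step 2 is skipped. Then $x_{0,j}^2\le4(c_j-h_j)^2$. By (4), these indices and those in $T$ contribute at most $144\delta^2\|h\|^2$ to the squared error.
- It has $|\mu_j|<\tau$. These indices contribute at most $\|h\|^2/32$, by Lemma 7.
- A sequential test rejected it wrongly. These indices contribute at most $2\|h\|^2/32$ in expectation, by Lemma 5.

The total is at most $\|h\|^2/8$. Since $\theta$ halves, at a regular level we get
$$\mathbb E[K_{\ell+1}\mid\text{past}]\le K_\ell/2+4\beta_\ell.$$
Each coordinate contributes a geometric series to $\sum_\ell\beta_\ell$, so this sum is at most $16t/3$. As $K_0=1$,
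$$1+\sum_\ell\mathbb E[K_{\ell+1};\ \ell\text{ regular}]\le2(1+64t/3)\le45t.$$
By Markov's inequality, with probability at least $0.99$ all levels are regular until the algorithm stops.

A regular level has $4^\ell\epsilon^2/9\le K_\ell\le4500t$, so there are $O(\log(t/\epsilon))$ of them. On stopping, (3) and $\|r\|\le\epsilon/2$ give $\|h\|\le\epsilon$.

*Cost.* Each row sample takes constant time after $O(d)$ preparation per level. The correlation test costs $O(d)$ on a loud column, for a total of $O(td)$ by Lemma 6. On any other column it costs $O(K_\ell)$ in expectation, by Lemma 5. Summing over regular levels gives $O(tn)$.

With the filter, a column with $|\mu_j|\le\tau/2$ costs $O(\tau^{-2})$ in expectation and survives with probability at most $u^{-2}$. The other $O(n/u^2)$ columns cost $O(u^2\tau^{-2})$ each. So, apart from correlation tests on loud columns, a level costs $O(n+nK_\ell/u^2)$ in expectation. The total is
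$$O\big(n\log(t/\epsilon)+tn/\log M+td\big),$$
which is $O(tn/\log M)$ in the stated range. Markov's inequality turns these expectations into fixed budgets.

Steps 1 and 3 use stored columns and take $O(d(1+|T|))$ time. The new squared error is at most $1+36\delta^2\|h\|^2$, so $\|h\|^2\le2$ throughout. Thus $|T|\le\min\{2t,C4^\ell\}$, and these steps take $O(td\log(1/\epsilon))$ time in all. □

### Lower Bound

There are two difficulties. Every discovered column can be subtracted from the data, which makes the remaining columns easier to find. Also, a fully read row gives an exact equation. We handle the first with rare heavy-tailed noise, which we can later condition away, and the second with continuous amplitudes.

**The hard instance.** Let $k=\lfloor(t-1)/8\rfloor$. From the first $n-1$ columns form $4k$ disjoint blocks, each consisting of $N=\lfloor(n-1)/(8k)\rfloor$ pairs. A *cell* is the pair of entries of $G$ in one row and one column pair. We let a probe reveal its whole cell.

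In block $b$, independently choose a uniform *hidden pair* $J_b$ and a uniform unit vector $v_b\in\mathbb R^2$. Let $x_0$ equal $\epsilon v_b/\sqrt k$ on $J_b$, equal $\sqrt{1-4\epsilon^2}$ in coordinate $n$, and vanish elsewhere.

Fix $0<p\le1/2$. Let the coordinates of $E\in\mathbb R^d$ be independent with law
$$\nu=(1-p)\delta_0+p\lambda,\qquad\lambda(\xi)=\frac{e^{-|\xi|/\sqrt k}}{2\sqrt k}.$$
Set
$$Z=\sum_bG_{J_b}v_b+E,\qquad e=\frac{\epsilon E}{\sqrt{kd}},\qquad y_i=\big(w_i^T(\Psi x_0+e)\big)^2.\tag{6}$$
The data $y$ are determined by $Z$, $\psi_n$ and the $w_i$. We give the decoder $Z$, and condition on $\psi_n$, the $w_i$ and its coins, all of which are independent of the rest. Write $P$ for the resulting law.

**Flags.** Put $D=\lfloor k/(3\log(e/p))\rfloor$, where $e$ inside a logarithm is Euler's number. *Flag* a pair when the decoder requests its $(D+1)$-st distinct cell, before answering.

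At the end, delete coordinate $n$ of the output, divide by $2\epsilon$, and project onto the unit ball. Flag, one at a time, the pairs on which the result has norm at least $1/(8\sqrt k)$. In total at most
$$R=\lfloor Q/(D+1)\rfloor+64k$$
pairs are flagged.

On success, the rescaled squared error is at most $1/4$, and each unflagged hidden pair contributes at least $9/(64k)$ to it. Hence more than $2k$ hidden pairs are flagged.

Let $\phi_s$ be the $N(0,s)$ density, and let $q_s=\phi_s*\nu$. For $k\le s\le6k$ we have $\phi_s\le C\lambda$ and $c\lambda\le\phi_s*\lambda\le C\lambda$. Consequently
$$q_{s'}\le\Gamma q_s\quad\text{for }s,s'\in[k,6k],\qquad\text{where }\Gamma=C/p.\tag{7}$$
Our choice of $D$ ensures that $3D\le k$ and $\Gamma^D\le C^k$.

**Lemma 8 (One Cell).** *For $2k\le s\le3k$, every $\rho\in\mathbb R$, and $\xi\sim N(0,1)$,*
$$\mathbb E\left[\frac{q_{s-1}(\rho-\xi)^2}{q_s(\rho)^2}\right]\le(6\Gamma^2)^{1/k}.$$

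*Proof.* Let $X$ be a sum of $s$ independent standard Gaussians. The left side equals $\int\pi^2/\phi_1$, where $\pi$ is the density of the first summand given $X+E_1=\rho$. This density is a mixture of the laws $N(X/s,1-1/s)$. Convexity and a Gaussian integral bound the left side by
$$(1-s^{-2})^{-1/2}\,\mathbb E[\exp(X^2/s^2)\mid\rho].$$
By Jensen's inequality and (7),
$$\mathbb E[\exp(X^2/s^2)\mid\rho]\le\mathbb E[\exp(X^2/(4s))\mid\rho]^{4/s}=\left(\frac{\sqrt2\,q_{2s}(\rho)}{q_s(\rho)}\right)^{4/s}\le(2\Gamma^2)^{1/k}.$$
The prefactor is at most $3^{1/k}$. □

For a set $A$ of $k$ blocks, let $\mathcal E_A$ be the event that the first $k$ flagged hidden pairs are those of $A$. Let $U$ be the set of the other $3k$ blocks, and put
$$Y=\sum_{b\in U}G_{J_b}v_b+E.$$
Define $P_1$ by replacing $Y$, in the formula for $Z$, with an independent vector of the same law $q_{3k}^{\otimes d}$.

**Lemma 9 (Unflagged Pairs Act as Noise).** $P(\mathcal E_A)\le C^kP_1(\mathcal E_A)^{1/2}$.

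*Proof.* Condition on all $J_b$, on $(v_b)_{b\in A}$, and on all entries outside the hidden pairs of $U$. Halt the decoder if one of those pairs is flagged. It now sees $Y$ and reads at most $3kD$ cells of a $d\times3k$ array, and this transcript determines $\mathcal E_A$.

Once $k$ cells of a row have been read, *complete* the row by revealing its other $2k$ cells. At most $3D$ rows are completed. By Cauchy–Schwarz, it suffices to show that the transcript has a likelihood ratio $L=dP/dP_1$ with $\mathbb E_1L^2\le C^k$.

*The likelihood ratio.* Fix a possible set of revealed cells, with completed rows $F$. Consider the map
$$v=(v_b)_{b\in U}\longmapsto\Big(\sum_{b\in U}G_{J_b}v_b\Big)_F.$$
It is analytic on a torus of dimension $3k\ge|F|$. For almost every value of the cells, it has full rank at a fixed point, and hence almost everywhere. Its image law therefore has a density. The other rows have densities given $v$. So $Y$ has a conditional density given the revealed cells, and $L$ is this density divided by $q_{3k}^{\otimes d}(Y)$. Adaptivity does not change the formula, because the requests are functions of the transcript.

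Convolve this density in the coordinates $F$ with Gaussians of variance $\sigma\le k$. The resulting ratios $L^\sigma$ converge to $L$ almost everywhere as $\sigma\to0$. By Fatou's lemma, it suffices to bound $\mathbb E_1(L^\sigma)^2$ uniformly in $\sigma$.

We have $L^\sigma=\mathbb E_vL_v$, where $L_v$ starts at 1 and is updated as follows. In the current row $i$, let $s$ be the number of unread cells, and let $\rho$ be $Y_i$ minus the contributions of the revealed cells under $v$.

- A read with contribution $\xi$ multiplies $L_v$ by $q_{s-1}(\rho-\xi)/q_s(\rho)$.
- A completion with contribution $X$ multiplies $L_v$ by $q_\sigma(\rho-X)/q_{2k}(\rho)$.

*The second moment.* Fix $v$ and $v'$. Under $P_1$, new cells are fresh Gaussians. By Lemma 8 and Cauchy–Schwarz, a read multiplies $L_vL_{v'}$ by at most $(6\Gamma^2)^{1/k}$ in conditional expectation.

At a completion, $(X,X')$ is Gaussian with variances $2k$. Its correlation has modulus at most $1-\Delta$, where
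$$\Delta=\min_{I\subset U,\ |I|=2k}\Big(1-\Big|\frac1{2k}\sum_{b\in I}v_b^Tv_b'\Big|\Big).$$
After adding $\sigma\,\mathrm{Id}$, its covariance has eigenvalues at most $5k$ and determinant at least $4k^2\Delta$. The corresponding density is thus at most $\frac52\Delta^{-1/2}\phi_{5k}\otimes\phi_{5k}$. Convolving with $\nu\otimes\nu$ and using (7), we find that a completion multiplies $L_vL_{v'}$ by at most $\frac52\Gamma^2\Delta^{-1/2}$ in conditional expectation.

Both multipliers are at least 1. Dividing $L_vL_{v'}$ by those accumulated so far gives a supermartingale, so
$$\mathbb E_1L_vL_{v'}\le(15\Gamma^4)^{3D}\Delta^{-3D/2}\le C^k\Delta^{-k/2}.$$

It remains to average over independent $v,v'$. The products $v_b^Tv_b'$ are cosines of independent uniform angles $\vartheta$, and $\mathbb E\exp(-(1\pm\cos\vartheta)/\alpha)\le C\sqrt\alpha$. Markov's inequality and a union bound over $I$ give $\Pr(\Delta\le\alpha)\le(C\alpha)^k$. Therefore $\mathbb E\Delta^{-k/2}\le C^k$. □

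**Lemma 10 (Searching in Noise).** $P_1(\mathcal E_A)\le(CR/n)^{k/2}$.

*Proof.* Condition on the $v_b$. Under $P_1$, only the hidden pairs in $A$ affect $Z$. We simulate this experiment as follows.

For each row draw two lists of $k$ standard Gaussians. Let $Z_i$ be the sum of both lists and an independent variable of law $q_{2k}$. When a new cell of a hidden pair $J_b$ with $b\in A$ is read, take its component along $v_b$ from the next unused entry of one of that row's lists. Use the first list if the pair is unflagged and the second if it is flagged. All other components and cells are fresh Gaussians.

Suppose that $j$ such cells have been read in a row, and that their contributions leave residual $\rho$. In both the simulation and $P_1$, the next component has conditional density
$$\phi_1(\xi)\,q_{4k-j-1}(\rho-\xi)/q_{4k-j}(\rho).$$
So the simulation is exact.

Define $P_2$ by keeping $Z$ and the second lists, but replacing each first-list answer by a fresh Gaussian. Condition on the hidden pairs and on the entire second lists. Subtracting these lists from $Z$ leaves coordinates of law $q_{3k}$. At most $kD$ first-list entries are read, at most $k$ in each row. By Lemma 8, the likelihood ratio of the transcripts has second moment at most $(6\Gamma^2)^D\le C^k$. Hence
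$$P_1(\mathcal E_A)\le C^kP_2(\mathcal E_A)^{1/2}.$$

Under $P_2$, fix all randomness except $(J_b)_{b\in A}$. The run is then determined by a string of at most $R$ bits, which record whether each newly flagged pair in the blocks of $A$ is hidden. On $\mathcal E_A$ this string has exactly $k$ ones, and their positions determine $(J_b)_{b\in A}$. Thus
$$P_2(\mathcal E_A)\le\binom RkN^{-k}\le(CR/n)^k.\qquad\square$$

**Proof of Theorem 3.** Sum Lemmas 9 and 10 over the at most $2^{4k}$ sets $A$. In experiment (6), for every $p$,
$$\Pr(\text{success})\le(CR/n)^{k/4}.\tag{8}$$
We use two values of $p$.

First let $p=\min\{1/2,t/d\}$. Then $E=0$ with probability at least $\exp(-2t)$, and on this event the data are noiseless. So the left side of (8) is at least $\frac12\exp(-2t)$.

Next let $\Lambda<\infty$ and $p=c/\Lambda^2$. The noise in (6) is $\eta_i=(w_i^Te)\,w_i^T(2\Psi x_0+e)$, and
$$\mathbb E\|e\|^2=2p\epsilon^2,\qquad\mathbb E\|\Psi x_0\|^2=1,\qquad\mathbb E_w\eta_i^2\le3\|e\|^2\|2\Psi x_0+e\|^2.$$
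For small $c$, Markov's inequality gives (1) with probability at least $0.9$. An adversary may add this noise when (1) holds and no noise otherwise. So the left side of (8) is at least $0.4$.

In both cases (8) forces $R\ge cn$. Since $n\ge Ct$,
$$Q\ge(D+1)(R-64k)\ge c\,tn/\log(e/p).$$
The larger of the two resulting bounds is the claim. □

**Proof of Proposition 4.** Use the same instance with $E\sim N(0,(s-1)I_d)$, where $s=1+ck/\Lambda^2\ge2$. As above, the decoder succeeds with probability at least $0.4$. Condition on the $w_i$ when comparing transcripts. A probe now applies one of $m+d\le2m$ fixed linear functionals to a pair. Flag as before, with $D=\lfloor s/\log(2em/s)\rfloor$.

At most $k$ blocks contain more than $R/k$ flags. So for some $b$, the event $\mathcal F$ that $J_b$ is among the first $R/k$ flags of its block has probability at least $0.1$. Define $P'$ by replacing $g=G_{J_b}v_b$, in the formula for $Z$, with an independent copy. The run is then independent of $J_b$, so $P'(\mathcal F)\le R/(kN)$.

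Condition on everything except $g$ and $E$, and halt when $J_b$ is flagged. Given $Y=g+E$, the law of $g$ is $N(Y/s,(1-1/s)I_d)$, whereas under $P'$ it is standard. Orthonormalize the at most $D$ functionals applied to $g$, and let $\Pi$ project onto their span. The chain rule gives
$$\mathrm{KL}(P\|P')\le\frac{\mathbb E\|\Pi Y\|^2+D}{2s^2}\le\frac{CD\log(2em/D)}s\le C.$$
The middle step bounds a maximum of $\binom{2m}D$ chi-squared variables; if $D=0$, the divergence is zero. Since
$$P(\mathcal F)\log\big(1/P'(\mathcal F)\big)\le\mathrm{KL}(P\|P')+\log2,$$
we again get $R\ge cn$. Hence $Q\ge cn(D+1)\ge c_\Lambda tn/\log(em/t)$. □

## Conclusions

For an unprocessed compression matrix with a small isometry constant, order-optimal noise tolerance costs $\Theta(tn)$ probes in the worst case. For Gaussian matrices in the range of Theorem 2, the three goals of Zhang et al. obey the trade-off $\Theta(tn/\log\min\{\Lambda,d/t\})$. We have not optimized the constant $10^{-3}$. The lower bounds do not cover specially designed matrices or general preprocessing.
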